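# SURPASSING THE INDEPENDENCE CEILING WITH ARBITRARY DRAFTERS IN SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When all candidates share one draft distribution, stratification can raise the optimal acceptance of speculative decoding and never lowers it. When the slots use different drafters, the same recipe can do harm. We ask whether arbitrary drafters can be coordinated so that no avoidable duplicate occurs and no target is worse off. We prove that they always can. For any slot marginals $q_1,\dots,q_n$, a closed-form coupling, *Cuckoo*, preserves each marginal and proposes each token with the largest probability those marginals allow. It also covers every token subset at least as often as independent drafting. For two or more full-support drafters, it strictly improves acceptance for every target not already accepted with certainty. The coupling is Pareto optimal: any same-marginal law that does better on one target does worse on another. It can be sampled exactly with work linear in the vocabulary for fixed $n$, and in expected polynomial time for all $n$. An exact verifier attains its ceiling with polynomial work for fixed $n$. The proof rests on a leave-one-out independence property of a known distribution on matchings.

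## 1 INTRODUCTION

Speculative decoding checks cheap proposals against a target model without changing the output law (Leviathan et al., 2023). Its multi-draft form offers several candidates at once (Sun et al., 2023). These often come from different distributions, such as separately tuned models or one model at several temperatures. In that case they are drawn independently (Miao et al., 2024; Khisti et al., 2025). Good drafters tend to agree on likely tokens, so independent draws waste slots on duplicates.

For a single draft distribution, Anonymous (2026) show that dependence can help at no risk. Their *Stratified* law assigns equal quantile intervals to the slots in random order. It keeps every marginal, and its optimal acceptance is at least that of independent and identically distributed (IID) proposals for every target.

This guarantee needs equal marginals. Take $q_1=(\frac12,\frac12,0)$ and $q_2=(0,\frac12,\frac12)$. Assigning opposite quantile halves to the two slots gives the pools $\{1,3\}$ and $\{2\}$ with equal probability. A target concentrated on token 2 is accepted with probability $1/2$, against $3/4$ under independence.

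Simply forbidding duplicates is also unsafe. With two uniform drafters on four tokens, choosing between the pools $\{1,3\}$ and $\{2,4\}$ lowers the coverage of $\{1,3\}$ from $3/4$ to $1/2$.

The usual proof device, negative association of the slots, is unavailable. Let $q_r$ be uniform on $\{r,r+1\}$ modulo 4, for $r=1,\dots,4$. The only duplicate-free coupling chooses between $(1,2,3,4)$ and $(2,3,4,1)$. Slots 1 and 3 then hit $\{1,3\}$ on exactly the same event.

We show that, despite these obstacles, every avoidable duplicate can be removed without loss on any target.

**Our contributions.**

- **Dominance for arbitrary drafters.** One explicit coupling maximizes the coverage of every token and dominates independent drafting on every subset (Theorem 1).
- **No further free improvement.** The coupling is Pareto optimal (Theorem 4). It attains the target-aware oracle bound for greedy targets, and a sharp fraction of it for sparse targets (Proposition 5).
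- **Exact algorithms.** We give two exact samplers and an exact optimal verifier (Theorem 6).

## 2 COVERAGE WITH UNEQUAL MARGINALS

Let $p,q_1,\dots,q_n$ be distributions on $E=[V]$. A proposal law $\mathcal Q$ is a coupling of $X_1\sim q_1,\dots,X_n\sim q_n$ chosen without knowledge of the target $p$. Its pool is $C=\{X_1,\dots,X_n\}$, and its coverage function is $c_{\mathcal Q}(S)=\mathbb P(C\cap S\ne\varnothing)$.

A verifier sees $p$ and the pool and must output $Y\sim p$. The largest possible value of $\mathbb P(Y\in C)$ is (Hu et al., 2025; Anonymous, 2026, Lemma 5)

$$\alpha^*(p,\mathcal Q)=1-D_{\mathcal Q}(p),\qquad D_{\mathcal Q}(p)=\max_{S\subseteq E}\{p(S)-c_{\mathcal Q}(S)\}.\tag{1}$$

Independent drafting, $\mathcal Q_{\rm ind}$, has coverage $c_{\rm ind}(S)=1-\prod_r(1-q_r(S))$. We call $\alpha^*(p,\mathcal Q_{\rm ind})$ the *independence ceiling*.

The *load* of token $i$ is $x_i=\sum_r q_{ri}$. Every coupling satisfies $\mathbb P(i\in C)\le\min(1,x_i)$. Equality means that $i$ is either never duplicated or always present. A token is *heavy* if $x_i\ge1$.

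## 3 SURPASSING THE INDEPENDENCE CEILING

**Theorem 1** (Coverage dominance for arbitrary drafters)**.** *For all $q_1,\dots,q_n$, the law $\mathcal Q_{\rm ck}$ defined below has $X_r\sim q_r$ for every slot and $\mathbb P(i\in C)=\min(1,x_i)$ for every token. For every $S\subseteq E$,*

$$1-c_{\rm ck}(S)\le\min\Big\{\prod_{r=1}^n\big(1-q_r(S)\big),\ \prod_{i\in S}(1-x_i)_+\Big\}.\tag{2}$$

*Hence $\alpha^*(p,\mathcal Q_{\rm ck})\ge\alpha^*(p,\mathcal Q_{\rm ind})$ for every $p$. If $n\ge2$ and every $q_r$ has full support, this inequality is strict whenever $\alpha^*(p,\mathcal Q_{\rm ind})<1$.*

### 3.1 A closed-form coupling

**From drafters to a fractional matching.** We build a matrix $a$ with one row per slot. Token $i$ receives a column with entries $a_{ri}=q_{ri}/\max(1,x_i)$. This leaves slot $r$ with surplus $d_r=\sum_i(q_{ri}-a_{ri})$. Put $d=\sum_r d_r$.

If $d>0$, add $\lceil d\rceil$ *spare* columns with entries $a_{rj}=h_jd_r/d$. Here the numbers $h_j\in(0,1]$ sum to $d$, and all but at most one equal 1.

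Let $J$ be the set of columns. Each row of $a$ sums to one, and each column has slack $b_j=1-\sum_r a_{rj}\ge0$.

**A random assignment.** Join row $r$ to column $j$ when $a_{rj}>0$. A connected component of this graph is *closed* if all its columns have zero slack. Such a component is a doubly stochastic block. We assign its rows by a Birkhoff–von Neumann decomposition, independently of everything else.

The remaining rows and columns form the *open part*. There we draw an injection $\sigma$ from rows to columns with probability proportional to

$$W(\sigma)=\det(I-A_\sigma)\prod_r a_{r\sigma(r)}\prod_{j\text{ unused}}b_j,\qquad (A_\sigma)_{rs}=a_{r\sigma(s)}.\tag{3}$$

This is a rectangular form of the matching distribution of Niazadeh et al. (2021). Lemma 7 shows that it is well defined.

**From columns to tokens.** A slot assigned to a token column proposes that token. A slot $r$ assigned to a spare column proposes token $i$ with probability $(q_{ri}-a_{ri})/d_r$. Such a token is necessarily heavy. This defines $\mathcal Q_{\rm ck}$.

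### 3.2 Why every subset benefits

Let $U$ be the set of all used columns.

**Lemma 2** (Leave-one-out independence)**.** *For each slot $r$, the column $\sigma(r)$ has law $a_r$. On an extended probability space, there is a random set $U_r\subseteq U$ with $|U\setminus U_r|\le1$ that is independent of $\sigma(r)$.*

Appendix A.2 proves this by describing the assignment as an insertion in cuckoo hashing (Pagh & Rodler, 2004). Every other slot holds one column and has a second in reserve. Slot $r$ makes a fresh draw from $a_r$ and evicts any occupant, who moves to its reserve, and so on. Many slots may move, but the occupied set gains just one column. The same law has this description for every choice of $r$.

**Lemma 3** (Comparison with independent draws)**.** *For every $S\subseteq J$ and $t\ge0$, with $0^0=1$,*

$$\mathbb E\,t^{|U\cap S|}\le\prod_{r=1}^n\big(1-a_r(S)+t\,a_r(S)\big).\tag{4}$$

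*Proof.* Write $G(t)$ and $G_0(t)$ for the two sides. Put $\theta_r=a_r(S)$, $\xi_r=\mathbf 1\{\sigma(r)\in S\}$, $N=|U\cap S|=\sum_r\xi_r$, and $N_r=|U_r\cap S|$. By Lemma 2, $N_r\le N\le N_r+1$, and $N_r$ is independent of $\xi_r$. For $0<t\le1$ this gives

$$\mathbb E[\xi_rt^N]\ge t\theta_r\,\mathbb E t^{N_r},\qquad \mathbb E[(1-\xi_r)t^N]\le(1-\theta_r)\,\mathbb E t^{N_r}.\tag{5}$$

The two left sides add up to $G(t)$, so

$$\frac{\mathbb E[\xi_rt^N]}{G(t)}\ge\frac{t\theta_r}{1-\theta_r+t\theta_r}.$$

Summing over $r$ yields $tG'/G\ge tG_0'/G_0$. Thus $G/G_0$ is nondecreasing on $(0,1]$. For $t\ge1$ both inequalities in (5) reverse, so $G/G_0$ is nonincreasing there. Since $G(1)=G_0(1)=1$, the claim holds for $t>0$. Continuity gives $t=0$. □

At $t=0$, Equation (4) is the coverage comparison we need. At other values it transfers the Chernoff bounds for independent draws to the matching. Appendix A.3 completes the proof of Theorem 1.

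**Stratified is one possible input.** Before its slots are permuted, Stratified consists of independent draws from $n$ different stratum laws. Applying Theorem 1 to these laws and then permuting gives a same-marginal law that dominates Stratified, for any token order. For $n=2$ and $q$ uniform on three tokens, both IID and Stratified cover the middle token with probability $5/9$. Cuckoo covers it with probability $2/3$.

## 4 THE LIMITS OF FURTHER COORDINATION

One might hope to improve the new ceiling in turn, again without hurting any target. This is impossible.

**Theorem 4** (Pareto optimality)**.** *Let $\mathcal Q$ have slot marginals $q_1,\dots,q_n$, and suppose $\alpha^*(p,\mathcal Q)\ge\alpha^*(p,\mathcal Q_{\rm ck})$ for every $p$. Then the pool has the same law under $\mathcal Q$ and $\mathcal Q_{\rm ck}$. In particular, equality holds for every $p$.*

A proposer that knows $p$ may do better. Its acceptance is still at most

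$$\alpha_{\rm or}(p)=\sum_i\min(p_i,x_i),$$

because $\mathbb P(Y=i,\ i\in C)\le\min(p_i,x_i)$. For equal marginals, this is the Marginal Oracle of Anonymous (2026). Write $\kappa_\ell=1-(1-1/\ell)^\ell$.

**Proposition 5** (Distance to the oracle)**.** *If $p$ is supported on at most $k$ tokens and $\ell=\min(k,n)$, then*

$$\alpha^*(p,\mathcal Q_{\rm ck})\ge\kappa_\ell\,\alpha_{\rm or}(p).$$

*No same-marginal proposal rule that ignores $p$ guarantees a larger constant depending only on $\ell$.*

For greedy targets, $k=1$, so Cuckoo recovers the entire gap to the oracle. That gap can be large. If every drafter gives the target token probability $1/n$, acceptance rises from $\kappa_n$, which tends to $1-1/e$, to one. Appendix B proves both statements of this section.

## 5 EXACT SAMPLING AND VERIFICATION

An *operation* is an exact arithmetic step, a comparison, or a rational coin. *Time* counts bit operations. Let $\Lambda=4^nn^2(V+n)$.

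**Theorem 6** (Exact algorithms)**.** *Let $p,q_1,\dots,q_n$ be rational.*

*(a) $\mathcal Q_{\rm ck}$ can be sampled exactly in $O(\Lambda)$ operations.*

*(b) $\mathcal Q_{\rm ck}$ can be sampled exactly in expected time polynomial in the input length, with no restriction on $n$.*

*(c) A verifier using $4^n\,\mathrm{poly}(n,V)$ operations outputs $Y\sim p$ and attains $\alpha^*(p,\mathcal Q_{\rm ck})$. For $0<\varepsilon<1$, a verifier using $O(n^2\varepsilon^{-2}(\Lambda+V\log V))$ operations outputs $Y\sim p$ exactly and comes within $\varepsilon$ of this ceiling.*

**A linear pass over the vocabulary.** Expanding the determinant in (3) gives a dynamic program with $\binom{2n}{n}$ states, or 70 states for four candidates. It samples the assignment. It also computes the law of the first pool token in any priority order.

**Many drafters.** Partial sums of the weights are mixed discriminants, which Chen & Liu (2026) approximate in polynomial time. Our weights are explicit, so a rejection step and a rare correction remove the approximation error entirely.

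**Verification by priority orders.** Given the dynamic program, standard optimization methods supply a mixture of priority orders whose selected token is as close to $p$ as possible. Appendix C gives the details.

**Algorithm 1** Cuckoo proposals and exact verification

1. Before observing $p$, form $a$, sample $\sigma$, and convert columns to tokens.
2. Given $p$, compute a mixture of priority orders whose selected token has a law $\rho$ with $\mathrm{TV}(p,\rho)=D_{\rm ck}(p)$.
3. Draw an order from the mixture. Let $Z$ be the first pool token in that order.
4. Output $Z$ with probability $\min(1,p_Z/\rho_Z)$. Otherwise sample in proportion to $(p-\rho)_+$.

## 6 RELATED WORK

**Multi-draft proposals and verification.** The transport formulation is due to Sun et al. (2023). The selector-and-correction scheme in Algorithm 1 is due to Khisti et al. (2025). Sun et al. (2024) and Hu et al. (2025) design dependent proposals that change the slot marginals. Anonymous (2026) introduce the requirement studied here, coverage dominance at fixed marginals, and meet it for identical drafters while allowing avoidable duplicates. Their Proposition 22 turns coverage dominance into dominance for all nonnegative token rewards, so that conclusion also holds for Cuckoo.

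**The matching distribution.** Niazadeh et al. (2021) introduced the square case of (3) to build a Bernoulli factory for perfect matchings. They proved that its edge marginals are exact by re-rooting spanning trees, and Appendix A.2 adapts their bijection. What we add is the leave-one-out property of the occupied set and its consequences for coverage.

**Sampling without replacement.** Hoeffding (1963) compared uniform sampling with and without replacement. For identical rows and loads below one, Equation (3) is the design of Sampford (1967), whose negative dependence was proved by Brändén & Jonasson (2012). Lemma 3 is a comparison for draws that are not identically distributed.

**Dependent rounding.** Gandhi et al. (2006) round fractional matchings with negative correlation among edges at a common vertex. Kalaitzis et al. (2014) obtain negative correlation among the vertices on one side. The second bound in (2) is of that known type. It does not imply the first: if $S$ consists of many small tokens carrying nearly all of one drafter's mass and no other mass, the two bounds are about $1/e$ and $0$. Harris (2026) obtains broad negative correlation while still permitting collisions. To our knowledge, no earlier rounding was shown to combine exact edge marginals, no collisions, and the first bound in (2).

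## 7 LIMITATIONS

Our results are theoretical, and we report no decoding experiments. The verifiers have cost exponential in $n$. The exactly optimal one is polynomial, rather than near-linear, in $V$. All draft distributions must be available together before sampling.

The baseline in Theorem 1 cannot be an arbitrary dependent law. Consider choosing $(1,2,3)$ or $(4,4,5)$ with equal probability. Under any same-marginal law with at least this coverage, the pool must equal $\{1,2,3\}$ or contain $\{4,5\}$. The second event has probability at most $x_5=1/2$. Token 4 is therefore missed at least half the time, although $x_4=1$.

Finally, we treat one decoding position. Theorem 1 applies to whole draft paths viewed as tokens, but the alphabet is then exponentially large.

## 8 CONCLUSION

Independent drafters can always be coordinated so that every avoidable duplicate disappears and no target loses acceptance. One closed-form coupling does this for all marginals, and any further gain on one target must be paid for on another.

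## A THE CUCKOO COUPLING

**Proof outline.** The determinant in (3) counts spanning trees of a balanced digraph, and this count does not depend on the root. Rooting at the column of a slot gives Lemma 2. Rooting at the unused columns gives the second bound in (2).

Whenever we discuss $W$, the row set $[n]$ and the column set $J$ refer to the open part, and $m=|J|$. If the open part has no rows, there is nothing to sample or prove for it.

### A.1 The determinant as a tree count

For an injection $\sigma$, define a weighted digraph $\Gamma_\sigma$ as follows. Its vertices are the used columns and one vertex $*$, into which all unused columns are merged. It has two kinds of arcs:

- for every slot $s$ and column $j\ne\sigma(s)$, an arc $\sigma(s)\to j$ of weight $a_{sj}$;
- for every used column $k$, an arc $*\to k$ of weight $b_k$.

**Lemma 7** (Root invariance)**.** *For every vertex $v$, $\det(I-A_\sigma)$ is the total weight of the spanning trees of $\Gamma_\sigma$ directed toward $v$. Moreover, $W\ge0$ and $\mathcal Z:=\sum_\sigma W(\sigma)>0$.*

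*Proof.* **Step 1: check balance.** The weight leaving $\sigma(s)$ is $1-a_{s\sigma(s)}$. The weight entering it is

$$\sum_{r\ne s}a_{r\sigma(s)}+b_{\sigma(s)}=1-a_{s\sigma(s)}.$$

Every used column is therefore balanced, and hence so is $*$. The Laplacian has zero row and column sums, so all its cofactors agree. Deleting the row and column of $*$ leaves $I-A_\sigma$. The directed matrix-tree theorem gives the first claim, and with it $W\ge0$.

**Step 2: find a positive term.** We have $m-n=\sum_jb_j>0$. Appending $m-n$ rows equal to $b/(m-n)$ makes $a$ doubly stochastic. Birkhoff's theorem then supplies $\sigma$ with every $a_{s\sigma(s)}>0$ and with $b_j>0$ on every unused column.

Consider the positive-weight arcs of $\Gamma_\sigma$. They join $\sigma(s)$ to every other column in the support of row $s$. Each open component contains a column with positive slack, and that column is merged into $*$ or adjacent to it. Thus $\Gamma_\sigma$ is weakly connected. Being balanced, it is strongly connected. It therefore has a positive-weight spanning tree directed toward $*$, and $W(\sigma)>0$. □

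### A.2 Proof of Lemma 2

If $r$ lies in a closed component, then $\sigma(r)\sim a_r$ by construction. All columns of that component are always used, so $U$ is independent of $\sigma(r)$. Take $U_r=U$.

Now let $r$ lie in the open part.

**Step 1: define marked forests.** A *marked forest* $F$ assigns a pair of distinct columns $\{u_s,v_s\}$ to each slot $s\ne r$. These $n-1$ labeled edges must form a forest on $J$. In addition, exactly one column of each tree is marked, where isolated columns count as trees. Set

$$w(F)=\prod_{s\ne r}a_{su_s}a_{sv_s}\prod_{j\text{ marked}}b_j.$$

**Step 2: expand at the root $\sigma(r)$.** A spanning tree of $\Gamma_\sigma$ directed toward $\sigma(r)$ consists of one arc $\sigma(s)\to j_s$ for each $s\ne r$ and one arc $*\to k$, with no directed cycle.

View the arcs $\sigma(s)\to j_s$ on $J$, without merging the unused columns. They form a forest with one sink in each tree. The sinks are $\sigma(r)$ and the unused columns. There is no cycle through $*$ exactly when $k$ lies in the tree of $\sigma(r)$.

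Mark $k$ and the unused columns, and forget the directions. This gives a marked forest $F$ and a column $i=\sigma(r)$.

**Step 3: invert the map.** Take any marked forest $F$ and any column $i$. Direct the tree containing $i$ toward $i$, and direct every other tree toward its mark. Put $\sigma(r)=i$. Let $\sigma(s)$ and $j_s$ be the tail and head of edge $s$, and let $k$ be the mark in the tree of $i$.

The tails are distinct and differ from $i$, so $\sigma$ is injective. This construction inverts Step 2. The corresponding term in the expansion of $W(\sigma)$ is

$$b_k\prod_{s\ne r}a_{sj_s}\cdot\prod_s a_{s\sigma(s)}\prod_{j\text{ unused}}b_j=a_{ri}\,w(F).$$

**Step 4: read off independence.** By this factorization, we can generate $\sigma$ by drawing $F$ in proportion to $w(F)$, drawing $i\sim a_r$ independently, and applying Step 3. The used columns of the open part are the unmarked columns together with $k$. Let $U_r$ consist of the unmarked columns and all closed columns. It depends only on $F$, and $U=U_r\cup\{k\}$. □

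### A.3 Proof of Theorem 1

Let $\mathbf e_j$ be the standard basis of $\mathbb R^J$, and define

$$L_s=\sum_{u<v}a_{su}a_{sv}(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^\top.$$

Represent an edge by $\mathbf e_u-\mathbf e_v$ and a mark by $\mathbf e_j$. A list of $m$ such vectors has squared determinant one if it describes a forest with one mark per tree. Otherwise its determinant is zero.

We use three facts from Borcea et al. (2009). A polynomial is *stable* if it has no zero with all variables in the open upper half-plane.

1. For positive semidefinite matrices $M_k$, the polynomial $\det(\sum_k z_kM_k)$ is stable or identically zero.
2. Differentiating, or setting a variable to zero, preserves this property.
3. A random set with a stable generating polynomial is negatively associated.

**Lemma 8** (Column bound)**.** *For every set $S$ of columns, $\mathbb P(U\cap S=\varnothing)\le\prod_{j\in S}b_j$.*

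*Proof.* Closed columns are always used, so assume $S$ lies in the open part. Expand (3) at the root $*$. The terms correspond to forests with one edge for each of the $n$ slots and one mark per tree. The marks are exactly the unused columns, and directing each tree toward its mark recovers $\sigma$. By Cauchy–Binet,

$$\mathcal Z\cdot\mathbb E\prod_{j\notin U}z_j=\partial_{t_1}\cdots\partial_{t_n}\det\Big(\sum_st_sL_s+\operatorname{diag}(b_jz_j)\Big)\Big|_{t=0}.$$

By the three facts, the set of unused columns is negatively associated. By Lemma 2, column $j$ is unused with probability $b_j$. The bound follows. □

*Proof of Theorem 1.* **Step 1: compute the marginals.** By Lemma 2, slot $r$ uses the column of token $i$ with probability $a_{ri}$ and a spare column with probability $d_r$. Hence $X_r\sim q_r$.

The column of token $i$ is used with probability $\sum_ra_{ri}=\min(1,x_i)$. In particular, the columns of heavy tokens are always used. Spare columns produce only heavy tokens, so $C$ is exactly the set of used token columns.

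**Step 2: bound the coverage.** If $S$ contains a heavy token, then $c_{\rm ck}(S)=1$. Otherwise $a_r(S)=q_r(S)$, and $b_i=1-x_i$ for $i\in S$. Lemma 3 at $t=0$ and Lemma 8 give (2). Equation (1) then gives the acceptance comparison.

**Step 3: prove strictness.** Suppose $n\ge2$ and all $q_{ri}>0$. We claim that $c_{\rm ck}(S)>c_{\rm ind}(S)$ whenever $\varnothing\ne S\ne E$. Since $c_{\rm ind}(S)<1$, we may assume $c_{\rm ck}(S)<1$. Then $S$ has no heavy token. All entries of $a$ are positive, so there is a single component, and it is open.

Apply Appendix A.2 with $r=1$. The set $U$ misses $S$ with positive probability, so some positive-weight marked forest has all of $S$ marked. Keep its marks, and replace its edges by a star joining the $n-1$ unmarked columns to one column of $S$. The new forest also has positive weight.

If this forest is drawn and $i$ is unmarked, then $\xi_1=0$ and $N=N_1+1$. The second inequality in (5) is therefore strict for $r=1$ and all $t\in(0,1)$. Since $\theta_1>0$, the ratio $G/G_0$ is strictly increasing on $(0,1)$. As $G_0(0)>0$, we obtain $G(0)<G_0(0)$, which is the claim.

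Finally, suppose $D_{\rm ind}(p)>0$. Every nonempty proper subset has $p(S)-c_{\rm ck}(S)<D_{\rm ind}(p)$ by the claim. The sets $\varnothing$ and $E$ have deficit zero. Hence $D_{\rm ck}(p)<D_{\rm ind}(p)$. □

## B PARETO OPTIMALITY AND THE ORACLE BOUND

### B.1 Proof of Theorem 4

Write $\mathbb P,\mathbb E$ for Cuckoo and $\mathbb P',\mathbb E'$ for $\mathcal Q$.

**Step 1: pass from acceptance to coverage.** Fix $S$. Select a token from the Cuckoo pool, choosing one in $S$ whenever possible, and let $p$ be its law. Then $p(S)=c_{\rm ck}(S)$ and $\alpha^*(p,\mathcal Q_{\rm ck})=1$. By hypothesis $\alpha^*(p,\mathcal Q)=1$, so (1) gives $c_{\mathcal Q}(S)\ge c_{\rm ck}(S)$. Taking complements,

$$\mathbb P'(C\subseteq T)\le\mathbb P(C\subseteq T)\quad\text{for all }T\subseteq E.\tag{6}$$

**Step 2: compare the smaller pools.** Under Cuckoo, $|C|$ equals $n$ minus the number of used spare columns. All but at most one spare column are always used. Hence $|C|\in\{k,k+1\}$ for some integer $k$.

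By (6), $|C|\ge k$ under $\mathcal Q$, and $\mathbb P'(C=T)\le\mathbb P(C=T)$ whenever $|T|=k$. Therefore

$$\sum_i\min(1,x_i)\ge\mathbb E'|C|\ge k+1-\mathbb P'(|C|=k)\ge k+1-\mathbb P(|C|=k)=\mathbb E|C|.$$

The two ends agree by Theorem 1. Thus the laws agree on all sets of size $k$, and $|C|\le k+1$ under $\mathcal Q$.

**Step 3: compare the larger pools.** For $|T|=k+1$, subtract from (6) the equal masses of the $k$-element subsets of $T$. This gives $\mathbb P'(C=T)\le\mathbb P(C=T)$. Both laws have total mass one, so all these inequalities are equalities. □

### B.2 Proof of Proposition 5

**Step 1: prove the guarantee.** By (1), $\alpha^*(p,\mathcal Q_{\rm ck})$ is the minimum of $c_{\rm ck}(S)+p(E\setminus S)$ over $S\subseteq\operatorname{supp}(p)$. Fix such a set and write $x(S)=\sum_{i\in S}x_i$.

Suppose first that $S$ has no heavy token. Apply the arithmetic–geometric mean inequality to the first product in (2) if $\ell=n$. Otherwise apply it to the second product, padded with ones to $k$ factors. In both cases $1-c_{\rm ck}(S)\le(1-x(S)/\ell)^\ell$.

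The function $1-(1-u/\ell)^\ell$ is concave and increasing on $[0,\ell]$, so

$$c_{\rm ck}(S)\ge\kappa_\ell\min(1,x(S))\ge\kappa_\ell\sum_{i\in S}\min(p_i,x_i).$$

This also holds if $S$ has a heavy token, since then $c_{\rm ck}(S)=1$. Adding $p(E\setminus S)$ proves the bound.

**Step 2: show that the constant is sharp.** Take $k=\ell\le n$, and let every $q_r$ be uniform on $nk$ tokens. A target uniform on a $k$-element set $S$ has $\alpha_{\rm or}=1$ and acceptance at most $c_{\mathcal Q}(S)$.

Any pool misses a uniformly random such set with probability at least $\binom{nk-n}{k}/\binom{nk}{k}$. This tends to $(1-1/k)^k$ as $n\to\infty$. Hence every proposal law has a target with acceptance at most $\kappa_\ell+o(1)$. □

## C SAMPLING AND VERIFICATION ALGORITHMS

### C.1 The dynamic program: Theorem 6(a)

Closed components have at most $n$ rows in total. Decomposing them takes $\mathrm{poly}(n)$ operations.

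For the open part, take anticommuting generators $\bar\psi_1,\psi_1,\dots,\bar\psi_n,\psi_n$. Put $\Omega=\prod_s\bar\psi_s\psi_s$ and

$$\omega_{sj}=a_{sj}\sum_r(\delta_{rs}-a_{rj})\,\bar\psi_r\psi_s,\qquad f_j=b_j+\sum_s\omega_{sj}.$$

These elements have even degree and therefore commute. We have $\omega_{sj}\omega_{sj'}=0$. The exterior-algebra formula for a determinant gives

$$\prod_s\omega_{s\sigma(s)}=\det(I-A_\sigma)\prod_sa_{s\sigma(s)}\;\Omega.$$

Hence $\mathcal Z$ is the coefficient of $\Omega$ in $\prod_jf_j$. Replacing $f_j$ by $b_j$ restricts the sum to assignments that leave $j$ unused. Replacing it by $\omega_{sj}$ restricts the sum to $\sigma(s)=j$.

Every monomial that occurs has equally many barred and unbarred generators, and there are $\binom{2n}{n}\le4^n$ such monomials. Multiplying by one $f_j$ thus costs $O(4^nn^2)$ operations. Extracting the $\Omega$-coefficient of a product of two stored elements costs $O(4^n)$.

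Compute all suffix products of the $f_j$. Then decide the columns in order, maintaining the product of the factors already chosen. This gives the exact conditional weights of the $n+1$ options at each column. There are at most $V+n$ columns, so the total cost is $O(\Lambda)$. □

The same pass, with $b_j$ chosen at each token in turn, computes $c_{\rm ck}$ on all prefixes of any token order $\pi$. A prefix containing a heavy token has coverage one. Successive differences give the law $\rho^\pi$ of the first pool token in that order.

### C.2 Expected polynomial time: Theorem 6(b)

We use Corollary C.13 of Chen & Liu (2026): there is a fully polynomial randomized approximation scheme for the mixed discriminant

$$\partial_{t_1}\cdots\partial_{t_m}\det\Big(\sum_kt_kM_k\Big)$$

of rational positive semidefinite $m\times m$ matrices. See also OpenAI (2026) for the related problem of counting common bases. The passage to exact sampling follows Jerrum et al. (1986) and Göbel et al. (2024). Let $B$ be the input length.

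**Step 1: express completions as mixed discriminants.** By Appendix A.2, it suffices to sample a marked forest. Encode it as a tuple of $m$ vectors: its $n-1$ edges, followed by its $m-n+1$ marks in any order. Every forest has the same number of encodings. Let $\mu=w/\mathcal W$ be the resulting law on tuples, where $\mathcal W$ is their total weight.

By Cauchy–Binet, the total weight of the tuples extending a given prefix is a mixed discriminant. Each fixed entry contributes its weighted rank-one matrix. Each remaining entry contributes $L_s$ or $\operatorname{diag}(b)$.

**Step 2: sample with very small error.** Estimate each required total to within a factor $1+1/m$, using the median of $K$ independent runs. A trial first obtains an estimate $\widehat{\mathcal W}$. It then chooses the entries one at a time, in proportion to the estimated totals. Let $\widehat P$ be the product of the probabilities used. The trial accepts its tuple with probability

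$$\min\{1,\ w/(15\widehat P\,\widehat{\mathcal W})\},$$

and it fails if any denominator vanishes.

For the analysis, draw the estimates for all $2^{\mathrm{poly}(B)}$ prefixes in advance. They are all accurate except with probability $\delta\le2^{\mathrm{poly}(B)-cK}$, where $c>0$ is a constant. When they are accurate, $\widehat P\ge e^{-2}w/\mathcal W$ and $\mathcal W/2\le\widehat{\mathcal W}\le2\mathcal W$. Since $2e^2<15$, each tuple is then output with probability exactly $w/(15\widehat{\mathcal W})$, and the trial succeeds with probability at least $1/30$.

Repeat independent trials until one succeeds, and let $\nu$ be the output law. For $\delta\le1/2$, the expected number of trials is at most 60, and $\nu\le\mu+60\delta$ pointwise. Also, $\nu$ vanishes wherever $\mu$ does, and every positive value of $\mu$ is at least $2^{-\mathrm{poly}(B)}$. Thus some $K=\mathrm{poly}(B)+O(\log(1/\eta))$ ensures $\nu\le(1+\eta)\mu$.

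**Step 3: remove the error.** The law of one run of the approximation scheme can be computed by enumerating its $\mathrm{poly}(B)$ random bits. Binomial sums then give the law of a median. A trial uses only $\mathrm{poly}(B)$ medians. Hence $\mu$ and $\nu$ can be tabulated exactly in time $2^{P(B)}\mathrm{poly}(K)$, for a polynomial $P$ that does not depend on $K$.

Set $\eta=2^{-P(B)}$. With probability $1/(1+\eta)$, run Step 2. Otherwise tabulate both laws and sample from the probability vector $((1+\eta)\mu-\nu)/\eta$. The resulting mixture is exactly $\mu$. The slow branch has probability less than $2^{-P(B)}$, so the expected time is polynomial. □

### C.3 Verification: Theorem 6(c)

Suppose the selected token has a known law $\rho$. The last line of Algorithm 1 outputs $i$ with probability $\min(p_i,\rho_i)+(p_i-\rho_i)_+=p_i$. It retains the selected token with probability $1-\mathrm{TV}(p,\rho)$. It therefore remains to find a suitable mixture of priority orders.

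**Exact attainment.** Let $f$ be a submodular function on $E$ with $f(\varnothing)=0$. The algorithm of Schrijver (2000) uses $\mathrm{poly}(V)$ operations and evaluations. It returns an explicit convex combination $y$ of greedy base vectors with $\sum_i\min(y_i,0)=\min_Sf(S)$.

Apply it to $f=c_{\rm ck}-p$, evaluated by Appendix C.1. The greedy vector of an order $\pi$ is $\rho^\pi-p$. Thus $y=\rho-p$, where $\rho$ is the law selected by an explicit mixture of orders, and $\mathrm{TV}(p,\rho)=D_{\rm ck}(p)$. By (1), the resulting verifier is optimal.

**Near-linear work in the vocabulary.** We use projected online gradient ascent (Zinkevich, 2003). Put $R=\lceil(n+1)/\varepsilon\rceil$ and $g_i=p_i+x_i$, and discard tokens with $g_i=0$. Start from $z^1=0$.

In round $t=1,\dots,R^2$, sort the tokens by decreasing $z^t_i$ and compute the selected law $\rho^t$. Obtain $z_i^{t+1}$ by clipping $z_i^t+(p_i-\rho_i^t)/(Rg_i)$ to $[0,1]$.

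Since $|p_i-\rho_i^t|\le g_i$, telescoping squared distances gives, for every $z\in[0,1]^E$,

$$\sum_t(z_i-z_i^t)(p_i-\rho_i^t)\le Rg_i.$$

Each level set $S_u=\{i:z_i^t>u\}$ is a prefix of the order in round $t$. Hence

$$z^t\cdot(p-\rho^t)=\int_0^1[p(S_u)-c_{\rm ck}(S_u)]\,du\le D_{\rm ck}(p).$$

Let $\rho$ be the average of the $\rho^t$. Sum over $i$, use $\sum_ig_i=n+1$, and maximize over $z$. This gives $\mathrm{TV}(p,\rho)\le D_{\rm ck}(p)+\varepsilon$. Each of the $R^2$ rounds costs $O(\Lambda+V\log V)$ operations. □
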